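# Small Failures of Contingent Thinking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piermont and Zuazo-Garin test an agent's understanding of implication, conjunction, disjunction and negation through exact indifferences between bets. We ask whether an agent who nearly passes such a test is near an agent who passes it. We answer this for every combination of the four benchmarks, within the class of expected-utility agents who recognize logical equivalence and have set-consistent interpretations. With any two connectives the answer is yes, uniformly in the number $n$ of primitive statements; this is essentially a theorem of Farah. Our main results show that weaker benchmarks behave differently. For large $n$, an agent can violate each instance of conjunction (or of disjunction) with probability at most $2^{-(1/2-o(1))n}$, yet differ by almost half the stake, on some bet, from each agent in the class who satisfies it. For implication, even with negation added, the violations can be doubly exponentially small while the agent remains a constant distance from the benchmark. Upper bounds confirm that the precision required is exponential in the first case and doubly exponential in the second.

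## 1 Introduction

People who fail at contingent thinking need not fail at all of it. A subject may understand "or" but not "and," or see that one statement implies another while mishandling both connectives. Piermont and Zuazo-Garin (2020), henceforth PZ, make these distinctions observable. They recover a subjective state-space from the bets of a decision maker (DM), and give separate benchmarks for implication (**I**), conjunction (**C**), disjunction (**D**) and negation (**N**). Each benchmark requires certain indifferences. For instance, a DM who satisfies **I** will pay nothing to add $\varphi$ to a bet on $\psi$ when $\varphi$ entails $\psi$.

An experiment can show that a DM will pay less than a cent. It cannot show that she will pay nothing. This paper asks whether the difference matters: *if a DM nearly passes every instance of a benchmark, is she near a DM who satisfies it?*

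We study expected-utility DMs who recognize logical equivalence and who read a list of winning conditions as the union of its members. The *defect* of such a DM is the largest probability she places on the failure of a single instance of the benchmark. It can be computed from the values of bets with at most three winning conditions. Her *repair cost* is the smallest $\delta$ such that the benchmark can be restored by changing the truth value of each statement with probability at most $\delta$.

**Example 1.** Linda has exactly one of $m\geq 3$ occupations. The DM entertains $m$ equally likely states. In state $w_j$ she evaluates statements as though Linda had occupation $j$, with one exception: she regards the narrow statement "Linda has occupation $j$" as false. She thinks of an occupation only when it is described as part of a broader category.

Every one of her states violates **D**. Still, her defect is at most $2/m$, since a given disjunction is misread at $w_j$ only if one of its two parts is the narrow statement about $j$.

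The obvious repair is to trust her judgments of the narrowest statements and rebuild the rest by disjunction. That makes every statement false. A better repair corrects the one mistaken judgment in each state, at a cost of $1/m$. So a cheap repair exists, but finding it requires deciding which of her judgments to trust. $\square$

Whether a cheap repair always exists depends on the benchmarks being tested. With $n$ primitive statements, the fifteen nonempty combinations fall into three groups. In the table, $n$ is large and $c_0>0$ is a constant.

| Benchmarks | Smallest defect compatible with a repair cost of at least $1/5$ |
|---|---|
| **N** alone, or at least two of **C**, **D**, **N** | at least $1/70$ |
| **C** or **D** alone, with or without **I** | between $2^{-n}/5$ and $2^{-(1/2-o(1))n}$ |
| **I**, with or without **N** | between $4^{-2^n}/5$ and $2^{-c_02^n/n}$ |

The first row is in substance due to Farah (1998), and we include a short proof for comparison. The contribution of this paper is the pair of constructions behind the other two rows.

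These results reverse a natural expectation. Soundness is the most demanding benchmark, and measurements of fixed precision certify it approximately. Recognizing implications is much less demanding, yet certifying it from its own instances requires doubly exponential precision.

The failures are visible in behavior. In the second row, each DM in our class who satisfies the benchmark disagrees with the constructed DM by almost half the stake on a bet with one winning condition. In the third, each disagrees with her by a small but fixed share of the stake on a bet with at most three.

Section 2 sets up the model and Section 3 states the main results. Section 4 shows what longer bets can accomplish. Section 5 discusses earlier work. All proofs are in the Appendix.

## 2 Measuring Small Failures

**2.1 Bets and Interpretations.** The language consists of the propositional formulas in $n$ primitive statements, and $\Omega=\{0,1\}^n$ is the modeler's state-space. We maintain PZ's equivalence benchmark throughout: logically equivalent statements are interpreted alike. We may therefore identify a *statement* with a set $\varphi\subseteq\Omega$. A *contingency* $\Phi$ is a nonempty set of statements. The *bet* $x_\Phi$ pays $x\ge0$ utils if some member of $\Phi$ is true, and nothing otherwise.

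**Definition 1 (Model).** *A* model *consists of a finite set of subjective states $W$, a truth assignment $t:2^\Omega\to2^W$, and a full-support probability $\mu$ on $W$. The DM values $x_\Phi$ at $x\,\nu(\Phi)$, where*
$$t(\Phi)=\bigcup_{\varphi\in\Phi}t(\varphi),\qquad \nu(\Phi)=\mu(t(\Phi)).$$

In PZ's terms, $(W,t)$ is a set-consistent interpretation of uncertainty. We write $\nu(\varphi)$ for $\nu(\{\varphi\})$. Each state $w$ has a *truth function* $f_w:2^\Omega\to\{0,1\}$, with $f_w(\varphi)=1$ exactly when $w\in t(\varphi)$. Drawing $w$ from $\mu$ gives a random truth function $f$.

Following PZ, the DM *perceives that $\Phi$ implies $\Psi$* if adding $\Phi$ never changes the value of a bet whose winning conditions include $\Psi$. A contingency is *null* if she perceives that it implies every contingency. Her model is *faithful* if:

- (F1) $t(\Phi)\subseteq t(\Psi)$ exactly when she perceives that $\Phi$ implies $\Psi$;
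- (F2) $t(\Phi)=\varnothing$ exactly when $\Phi$ is null;
- (F3) each $w\in t(\Phi)\cap t(\Psi)$ lies in $t(\Gamma)$ for some $\Gamma$ that she perceives to imply both $\Phi$ and $\Psi$.

Our upper bounds apply to all models. Our counterexamples are faithful, and they are far from every model that satisfies the benchmark, faithful or not.

**2.2 Defects.** PZ's Theorems 3 and 4 translate their behavioral benchmarks into identities for $t$. We take these identities as definitions:

- (**I**) $f(\varphi)\le f(\psi)$ whenever $\varphi\subseteq\psi$;
- (**C**) $f(\varphi\cap\psi)=\min\{f(\varphi),f(\psi)\}$;
- (**D**) $f(\varphi\cup\psi)=\max\{f(\varphi),f(\psi)\}$;
- (**N**) $f(\varphi^c)=1-f(\varphi)$.

An *instance* of a benchmark is one such condition, for particular statements. A model *satisfies* a set of benchmarks $\mathcal B$ if all their instances hold in all its states. (PZ exempt from **N** the states in which no statement is true. This would not affect our results, since the repairs can leave such states alone.)

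**Definition 2 (Defect).** *The* defect *$\varepsilon_{\mathcal B}$ of a model is the maximum, over all instances of benchmarks in $\mathcal B$, of the probability that the instance fails.*

Defects are observable. An instance $\varphi\subseteq\psi$ of **I** fails with probability $\nu(\{\varphi,\psi\})-\nu(\psi)$, the premium the DM would pay for the redundant condition $\varphi$. More generally, an instance involves at most three statements. By inclusion–exclusion, the values of bets on those statements determine the joint distribution of their truth values.

**2.3 Distances.** There are two natural ways for a DM to be near a benchmark. Her interpretation may be easy to fix, or her behavior may be easy to imitate.

**Definition 3 (Repair Cost and Betting Distance).** *Fix a model with truth function $f$ and values $\nu$.*

- *Its* repair cost *$\operatorname{rep}_{\mathcal B}$ is the least $\delta$ such that $f$ can be coupled with the truth function $g$ of a model satisfying $\mathcal B$, with $\Pr[f(\varphi)\neq g(\varphi)]\le\delta$ for every $\varphi$.*
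- *Its* betting distance *$\operatorname{bet}_{\mathcal B}$ is the least $\delta$ such that some model satisfying $\mathcal B$ has values $\nu'$ with $|\nu(\Phi)-\nu'(\Phi)|\le\delta$ whenever $|\Phi|\le3$.*

Clearly $\operatorname{bet}_{\mathcal B}\le3\operatorname{rep}_{\mathcal B}$. Both notions are permissive. A repair may split states and may alter every one of them. An imitator may have an entirely different state-space, and need only match bets with few winning conditions.

## 3 Robust and Fragile Benchmarks

**3.1 Two Connectives.** We begin with the cases in which the size of the language is irrelevant.

**Theorem 1.** *If $\mathcal B=\{\mathbf N\}$, or if $\mathcal B$ contains at least two of **C**, **D** and **N**, then every model has $\operatorname{rep}_{\mathcal B}\le14\,\varepsilon_{\mathcal B}$.*

When two connectives are tested, the repair reads a modeler's state off the DM's judgments of *random* statements. In Example 1, almost all such judgments at $w_j$ point to occupation $j$.

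**3.2 One Connective.** When a single connective is tested, there may be no set of judgments worth trusting.

**Theorem 2.** *Let $\mathcal B$ be one of $\{\mathbf C\}$, $\{\mathbf D\}$, $\{\mathbf C,\mathbf I\}$ and $\{\mathbf D,\mathbf I\}$.*

1. *Every model has $\operatorname{rep}_{\mathcal B}\le2^n\varepsilon_{\mathcal B}$.*
2. *For every $\eta>0$ and all sufficiently large $n$, there is a faithful model with*
$$\varepsilon_{\mathcal B}\le2^{-(1/2-\eta)n}$$
*such that, if $\nu'$ gives the values of any model satisfying $\mathcal B$, then $|\nu(\varphi)-\nu'(\varphi)|\ge\frac12-\eta$ for some statement $\varphi$. In particular, both distances are at least $\frac12-\eta$.*

The constant $\frac12$ is the largest possible. A DM who gives equal weight to a state where everything is true and a state where nothing is true satisfies **I**, **C** and **D**. She values every unit bet at $\frac12$.

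The construction elaborates Example 1. The DM overlooks certain possibilities unless they are described together with enough similar ones. The same possibilities are grouped into categories in two ways. She is certain of each category of the first kind and gives almost no weight to each category of the second. The two kinds overlap so thoroughly that no DM who satisfies **D** can do this.

It remains to hide the flaw from every instance of **D**. A disjunction that involves few categories rarely triggers it. A disjunction that involves many almost always contains some other possibility, which she does notice, and so she evaluates it correctly anyway.

**3.3 Implication.** Without conjunction or disjunction, the loss is larger by another exponential.

**Theorem 3.** *Let $\mathcal B$ be $\{\mathbf I\}$ or $\{\mathbf I,\mathbf N\}$.*

1. *Every model has $\operatorname{rep}_{\mathcal B}\le4^{2^n}\varepsilon_{\mathcal B}$.*
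2. *There is a constant $c_0>0$ such that, for all sufficiently large $n$, some faithful model has*
$$\varepsilon_{\mathcal B}\le2^{-c_02^n/n},\qquad \operatorname{rep}_{\mathcal B}\ge\tfrac15,\qquad \operatorname{bet}_{\mathcal B}\ge10^{-5}.$$

The cause is not an accumulation of errors along chains of inference. The defect already covers every pair $\varphi\subseteq\psi$, however long the chain between them. Instead, each state of the DM violates a large family of implications, no two of which share a statement. Different states violate different families among the same statements. Each implication is therefore almost never violated, while any repair must change a constant share of those statements in every state.

The bound on betting distance needs a further argument, because an imitator need not resemble the DM state by state. We show that bets with three winning conditions force enough resemblance to give a contradiction.

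Theorems 2 and 3 also bear on PZ's account of updating, in which a DM comes to realize implications that she had missed. Suppose one of our DMs updates, by any rule, to a model satisfying the benchmark. Each error she corrects had negligible probability, but her value for some short bet must move by a fixed share of the stake.

## 4 Longer Bets

Fixed precision can be restored by using bets with many winning conditions. For a statement $\psi$, let
$$\psi^{\downarrow}=\{\varphi:\varphi\subseteq\psi\},\qquad \psi^{\circ}=\{\varnothing\}\cup\{\{\omega\}:\omega\in\psi\}.$$
The first contingency lists all special cases of $\psi$. The second lists only the narrowest ones.

**Proposition 4.** *Every model satisfies*
$$\operatorname{rep}_{\{\mathbf I\}}\le\max_\psi\big[\nu(\psi^\downarrow)-\nu(\psi)\big],\qquad 
\operatorname{rep}_{\{\mathbf D\}}\le\max_\psi\big[2\nu(\psi^\circ\cup\{\psi\})-\nu(\psi^\circ)-\nu(\psi)\big].$$
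*Each right-hand side is zero when the corresponding benchmark holds.*

These lists have doubly exponential and exponential length, respectively, and tests of the same form need lengths of that order of growth. The premium for adding $\ell$ special cases to a bet on $\psi$ is at most $\ell\varepsilon_{\{\mathbf I\}}$. A disjunction of $\ell$ statements differs in truth value from the list of its parts with probability at most $\ell\varepsilon_{\{\mathbf D\}}$. At fixed precision, such tests therefore need $\ell\ge2^{\Omega(2^n/n)}$ to detect the DM of Theorem 3, and $\ell\ge2^{(1/2-o(1))n}$ to detect the DM of Theorem 2.

Three limitations should be noted. We have not determined the exact exponents, which are open within a factor of two in Theorem 2 and a factor of order $n$ in Theorem 3. The counterexamples are asymptotic worst cases, and are not offered as descriptions of actual subjects. Finally, the results concern the models of Definition 1, so they do not cover imitators whose interpretations fail to be set-consistent.

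## 5 Relation to the Literature

The bets, interpretations and benchmarks studied here are those of PZ, whose characterizations are exact. Anderson (1986) studies the general principle that "almost" implies "near." Chambers and Echenique (2026) establish it for axioms of choice under risk, under uncertainty and over time. Kalton and Roberts (1983) prove it, with a universal constant, for additivity of set functions. Our question concerns the logical structure of the states underneath a DM's betting values, which these results do not address.

The closest positive result is Farah (1998); see also Kanovei and Reeken (2000). Farah shows that an approximate homomorphism of finite Boolean algebras is near an exact one, with a universal constant, when errors are weighed by a measure or a nonpathological submeasure. Theorem 1 is a version of this, proved with the Fourier decoding familiar from Håstad (2001). Theorems 2 and 3 show that no such constant exists for maps that preserve only meets, only joins, or only order, even when errors are weighed by a uniform measure. Badora, Kochanek and Przebieracz (2017) and Kania (2026) obtain stability theorems for lattice maps under order-theoretic controls on the error. Choi (2013) studies a normed version of the problem for semilattice algebras.

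Nehama (2013) and Filmus, Lifshitz, Minzer and Mossel (2020) study a single truth function that satisfies **C** on most uniformly random pairs. The latter prove a dimension-free result: such a function agrees with an exact solution on most uniformly random statements. Theorem 2 shows that this conclusion does not extend from typical statements to all statements, even if the hypothesis is imposed on all pairs. Likewise, monotonicity is testable under the uniform distribution with a loss polynomial in $|\Omega|$ (Goldreich et al., 2000). Halevy and Kushilevitz (2007) and Glasner and Servedio (2009) prove lower bounds for testers who do not know the distribution of statements. In our examples the relevant statements are known in advance.

Two ingredients of our constructions are borrowed. Lemma 7 is the argument by which Guo, Kopparty and Sudan (2013) bound Nikodym sets. The graph in the proof of Theorem 3, and its labeling, are variants of the Ruzsa–Szemerédi construction of Fischer et al. (2002). Our additions are the device that hides violations of **D** from every instance, the realization of that graph in a small Boolean algebra with small defect on *all* statements, and the lower bounds for betting behavior. The last step of the proof of Theorem 3 adapts the Fourier analysis of linearity testing by Bellare et al. (1996).

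## A Proofs

**A.1 Preliminaries.** In the constructions we allow any finite set in place of $\Omega$. The *dual* of a truth function is $f^*(\varphi)=1-f(\varphi^c)$. Duality exchanges failures of **C** with failures of **D**. It preserves the defects for **I** and **N**. It also preserves disagreement between truth functions, and differences in the values of single-statement bets, up to complementing the statement.

**Lemma 5.** *Let $f$ be a fixed truth function and $R$ a uniformly random subset of $\Omega$. There is a probability $p_f$ on $\Omega$ such that, for every $\psi$,*
$$p_f(\psi^c)\le\Pr[f(R)=f(R^c)]+4\Pr[f(R)\ne f(R\cap\psi)].$$

*Proof.* Expand $F=2f-1$ as $F(R)=\sum_{S\subseteq\Omega}\hat F(S)(-1)^{|R\cap S|}$. By Parseval's identity the numbers $\hat F(S)^2$ sum to one. Draw $S$ with these probabilities and choose an element of $S$, or an arbitrary element of $\Omega$ if $S$ is empty. Let $p_f$ be its distribution. Then
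$$p_f(\psi^c)\le\hat F(\varnothing)^2+\sum_{S\not\subseteq\psi}\hat F(S)^2.$$
The first term is at most $|\hat F(\varnothing)|=\frac12|\mathbb E[F(R)+F(R^c)]|\le\Pr[f(R)=f(R^c)]$. The function $R\mapsto F(R\cap\psi)$ has zero Fourier coefficient at every $S\not\subseteq\psi$. So the second term is at most $\mathbb E(F(R)-F(R\cap\psi))^2=4\Pr[f(R)\ne f(R\cap\psi)]$. $\square$

The next lemma makes our examples faithful at negligible cost.

**Lemma 6.** *Consider a model with uniform $\mu$ and $|W|\ge2$, in which at least $|W|$ statements are true in no state. Changing the truth value of each statement in at most one state yields a faithful model. This changes defects, repair costs, and the values of bets with at most three winning conditions by at most $3/|W|$.*

*Proof.* Choose distinct statements $\gamma_w$, for $w\in W$, that are true in no state, and redefine $t(\gamma_w)=\{w\}$. The quantitative claim is immediate.

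If $t(\Phi)\subseteq t(\Psi)$, adding $\Phi$ never changes the value of a bet that includes $\Psi$. Otherwise it raises the value of the bet on $\Psi$ itself, by full support. This is (F1). A contingency with an empty truth set is null by (F1). A null contingency has its truth set inside $t(\gamma_w)\cap t(\gamma_{w'})=\varnothing$ for $w\ne w'$. This is (F2). For (F3), take $\Gamma=\{\gamma_w\}$. $\square$

**Lemma 7** (Guo, Kopparty and Sudan). *Fix $m$, and let $q=2^k$ and $V=\mathbb F_q^m$. Suppose that $S,T\subseteq V$, and that each $x\in S$ lies on a line whose other points all belong to $T$. Then $|S|\le|T|+o(q^m)$ as $k\to\infty$, uniformly in $S$ and $T$.*

*Proof.* Let $\mathcal F$ be the space of functions $V\to\mathbb F_q$ that sum to zero on every line. Its members that vanish on $T$ form a space of dimension at least $\dim\mathcal F-|T|$. They also vanish on $S$, so that dimension is at most $q^m-|S|$. It therefore suffices to show that $\dim\mathcal F=(1-o(1))q^m$.

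The monomials $v_1^{e_1}\cdots v_m^{e_m}$ with $0\le e_j<q$ are linearly independent functions. Put $L=\lceil\log_2m\rceil+1$, and mark off $\lfloor k/L\rfloor$ disjoint runs of $L$ consecutive binary positions. Call a monomial *good* if, in some run, every $e_j$ has only zeros. The share of monomials that are not good is $(1-2^{-mL})^{\lfloor k/L\rfloor}=o(1)$.

Restrict a good monomial to a line $\{a+\tau b:\tau\in\mathbb F_q\}$. In characteristic two, the result is a combination of powers $\tau^{r}$ with $r=r_1+\dots+r_m$, where the binary ones of $r_j$ are among those of $e_j$. Now $\sum_\tau\tau^r=0$ unless $r$ is a positive multiple of $q-1$.

Multiplication by two modulo $q-1$ rotates binary digits. Rotate the common run of zeros into the top positions. Each $r_j$ becomes a number below $q/(2m)$, so if $r>0$ the rotated numbers have a sum strictly between $0$ and $q/2$. Hence $r$ is not a positive multiple of $q-1$, and every good monomial belongs to $\mathcal F$. $\square$

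**A.2 Proof of Theorem 1.** Write $\varepsilon=\varepsilon_{\mathcal B}$. If $\mathcal B=\{\mathbf N\}$, select one statement from each complementary pair. Let $g$ agree with $f$ there and take the opposite value on the complement. This costs at most $\varepsilon$.

Suppose that $\mathbf C,\mathbf N\in\mathcal B$. Given $f$, draw $\omega$ from the distribution $p_f$ of Lemma 5, and let $g(\varphi)=1$ exactly when $\omega\in\varphi$. Then $g$ satisfies all four benchmarks.

Fix $\varphi$. If **N** holds at $\varphi$, let $\psi\in\{\varphi,\varphi^c\}$ be the statement with $f(\psi)=1$. Then $g(\varphi)\ne f(\varphi)$ exactly when $\omega\notin\psi$. Moreover, $f(R)\ne f(R\cap\psi)$ is a failure of **C** at $(R,\psi)$. So, given $f$, the probability of disagreement at $\varphi$ is at most
$$\mathbb 1[\mathbf N\text{ fails at }\varphi]+\Pr_R[\mathbf N\text{ fails at }R]+4\Pr_R[\mathbf C\text{ fails at }(R,\varphi)]+4\Pr_R[\mathbf C\text{ fails at }(R,\varphi^c)].\tag{1}$$
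Its expectation is at most $10\varepsilon$. The case $\mathbf D,\mathbf N\in\mathcal B$ follows by duality.

Finally, suppose that $\mathbf C,\mathbf D\in\mathcal B$ and $\mathbf N\notin\mathcal B$. There are three kinds of state.

- If $f(\varnothing)=1$, let $g\equiv1$. Disagreement at $\varphi$ is then a failure of **C** at $(\varphi,\varnothing)$.
- If $f(\varnothing)=f(\Omega)=0$, let $g\equiv0$. Disagreement at $\varphi$ is then a failure of **C** at $(\varphi,\Omega)$.
- If $f(\varnothing)=0$ and $f(\Omega)=1$, draw $g$ as before. A failure of **N** at any $\psi$ is now a failure of **C** or **D** at $(\psi,\psi^c)$. By (1), these states contribute at most $12\varepsilon$.

In each case $g$ satisfies **I**, **C** and **D**, and the total cost is at most $14\varepsilon$. $\square$

**A.3 Proof of Theorem 2.** (1) By duality, assume $\mathbf D\in\mathcal B$. Let $g(\psi)=\max\{f(\varphi):\varphi\in\psi^\circ\}$, which satisfies **D** and **I**. Build $\psi$ from $\varnothing$ by adding one element at a time. If **D** holds at each of these $|\psi|\le2^n$ steps, then $f(\psi)=g(\psi)$. A union bound gives the claim.

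(2) Fix $m\ge4$ with $\frac{m-3}{2m-1}>\frac12-\eta$, and let $q=2^k$ be large. Let $V=\mathbb F_q^m$ and let $\Theta$ be its set of directions, so that $q^{m-1}\le|\Theta|\le2q^{m-1}$. We first construct a model on $\Omega_0=V\times\Theta$. Write $\ell(x,\theta)$ for the line through $x$ in direction $\theta$. The two kinds of category are
$$X_x=\{x\}\times\Theta,\qquad Z_y=\{(x,\theta):x\ne y,\ y\in\ell(x,\theta)\}\qquad(x,y\in V).$$
Call $x$ *heavy* for $\varphi$ if $|\varphi\cap X_x|\ge8q$.

A state consists of a direction $\theta_0$ and $km$ pairs $(a_j,b_j)\in V\times\mathbb F_q$, all uniform and independent. Put $H_j=\{v:a_j\cdot v=b_j\}$. Let $f(\varphi)=1$ exactly when at least one of the following holds:

- (i) $\varphi$ contains some $(x,\theta)$ with $\ell(x,\theta)\subseteq H_j$ for some $j$;
- (ii) $\varphi$ contains $(x,\theta_0)$ for some $x$ that is heavy for $\varphi$.

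Both conditions are preserved when $\varphi$ grows, so **I** holds.

*Step 1: if $\varphi$ has $h\ge16q$ heavy points, then (i) fails with probability at most $q^{-m}$.* Consider one set $H=\{v:a\cdot v=b\}$. Let $J$ count the heavy points in $H$. The events $x\in H$ are pairwise independent, each with probability $1/q$. Chebyshev's inequality gives
$$\Pr[J<h/(2q)]\le4q/h\le\tfrac14.$$

Let $J'$ count the heavy $x\in H$ for which no $(x,\theta)\in\varphi$ has $\ell(x,\theta)\subseteq H$. Given $x\in H$, the vector $a$ is uniform, and $\ell(x,\theta)\subseteq H$ means $a\cdot\theta=0$. For distinct directions these events are pairwise independent, each with probability $1/q$. A heavy point has at least $8q$ directions in $\varphi$, so by Chebyshev's inequality all the corresponding events fail with probability at most $1/8$. Thus $\mathbb EJ'\le h/(8q)$, and
$$\Pr[J'\ge h/(2q)]\le\tfrac14.$$

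With probability at least $1/2$ we have $J>J'$, and then $H$ witnesses (i). The $km$ sets $H_j$ are independent, and $2^{-km}=q^{-m}$.

*Step 2: the defect.* Fix $\varphi_1,\varphi_2$ and put $\varphi=\varphi_1\cup\varphi_2$. Since **I** holds, a failure of **D** means $f(\varphi)=1$ and $f(\varphi_1)=f(\varphi_2)=0$. Condition (i) must then fail for $\varphi$, since otherwise it would hold for one of the parts. If $\varphi$ has at least $16q$ heavy points, Step 1 bounds the probability by $q^{-m}$.

Suppose instead that $\varphi$ has fewer than $16q$ heavy points. A failure requires $(x,\theta_0)\in\varphi_j$ for some $j\in\{1,2\}$ and some $x$ that is heavy for $\varphi$ but not for $\varphi_j$. There are at most $16q\cdot2\cdot8q$ such directions $\theta_0$. In both cases the probability of failure is at most $256\,q^{3-m}$.

*Step 3: the values of bets.* Condition (ii) always holds for $X_x$, so $\nu(X_x)=1$. The set $Z_y$ meets each $X_x$ at most once, so it has no heavy points. Condition (i) for $Z_y$ requires $y\in H_j$ for some $j$. Hence $\nu(Z_y)\le km/q=o(1)$.

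Now let $g$ be any truth function satisfying **D**, and hence **I**. Put
$$S=\{x:g(X_x)=1\},\qquad T=\{y:g(Z_y)=1\}.$$
If $x\in S$, then $g(\{(x,\theta)\})=1$ for some $\theta$. Every other point of $\ell(x,\theta)$ therefore belongs to $T$. By Lemma 7, $|S|\le|T|+o(q^m)$. Taking expectations, the values $\nu'$ of any model satisfying **D** obey
$$q^{-m}\sum_x\nu'(X_x)\le q^{-m}\sum_y\nu'(Z_y)+o(1).$$
If $\nu'$ is within $\delta$ of $\nu$ on all single statements, then $1-\delta\le\delta+o(1)$. So $\delta\ge\frac12-o(1)$.

*Step 4: passing to $\Omega$.* Given $n$, take $k=\lfloor(n-2)/(2m-1)\rfloor$. Then $2|\Omega_0|\le2^n$, and we regard $\Omega_0$ as a subset of $\Omega$.

If $\mathbf D\in\mathcal B$, use the truth function $\varphi\mapsto f(\varphi\cap\Omega_0)$. Step 3 applies to any competing $g$ after restricting it to subsets of $\Omega_0$.

If $\mathbf C\in\mathcal B$, fix $\omega_0\notin\Omega_0$ and use $\varphi\mapsto f^*(\varphi\cap\Omega_0)\,\mathbb 1[\omega_0\in\varphi]$, with the dual taken in $\Omega_0$. If $g$ satisfies **C**, so does $\varphi\mapsto g(\varphi\cup\{\omega_0\})$ on subsets of $\Omega_0$, and Step 3 applies to its dual.

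In either case **I** holds, the bound of Step 2 is unchanged, and at least $2^{|\Omega_0|}$ statements are true in no state. Since $q^{m}\le|W|\le2^{O(k^2m^2)}$, Lemma 6 applies for large $n$. It yields a faithful model with defect at most
$$259\,q^{3-m}=2^{-\frac{m-3}{2m-1}n+O(m)},$$
and it changes the values in Step 3 by $o(1)$. The choice of $m$ completes the proof. $\square$

**A.4 Proof of Theorem 3.** (1) There are at most $3^{|\Omega|}+2^{|\Omega|}\le4^{|\Omega|}$ instances of **I** and **N**. The states in which some instance of $\mathcal B$ fails therefore have probability at most $4^{|\Omega|}\varepsilon_{\mathcal B}$. In those states, replace $f$ by $\varphi\mapsto\mathbb 1[\omega\in\varphi]$ for a fixed $\omega$.

(2) Let $d=2^k$ be large. Choose a linear code $\mathcal C\subseteq\{0\}\times\mathbb F_2^{d-1}$ of dimension $\lfloor d/10^4\rfloor$ in which every nonzero word has weight $\operatorname{wt}(c)\in[0.49d,0.51d]$. Such a code exists. Under a random linear map into $\{0\}\times\mathbb F_2^{d-1}$, Hoeffding's inequality shows that a given nonzero vector violates the weight condition with probability at most $2e^{-d/10^4}$. A union bound finishes the argument.

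Let $G=\mathbb Z_d^d$, and regard codewords as $0/1$ vectors in $G$. Represent residues modulo $d$ in $(-d/2,d/2]$, and write $|a|$ for the absolute value of this representative.

*Step 1: two families of statements.* We construct a set $\Omega_0$ of size $4dk+2d$ and statements $P_x,Q_y\subseteq\Omega_0$, for $x,y\in G$, such that
$$P_x\subseteq Q_y\quad\text{if and only if}\quad x-y\in\mathcal C.\tag{2}$$

Encode a binary string $\sigma$ of length $r$ by the subset $\{(j,\sigma_j):j\le r\}$ of a *block* $\{1,\dots,r\}\times\{0,1\}$. One encoding contains another only if the strings are equal. Let $\Omega_0$ consist of a block with $r=k$ for each coordinate $j\le d$ and each parity, together with one final block with $r=d$.

For $a\in\mathbb Z_d$, let $E_j(a)$ encode the $k$ binary digits of $a$ in the block for coordinate $j$ and the parity of $a$. Let $E_0(x)$ encode, in the final block, a fixed representative of the coset $(x\bmod2)+\mathcal C$. Define
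$$P_x=E_0(x)\cup\bigcup_{j=1}^dE_j(x_j),\qquad Q_y=E_0(y)\cup\bigcup_{j=1}^d\big(E_j(y_j)\cup E_j(y_j+1)\big).$$
The residues $y_j$ and $y_j+1$ occupy different blocks. Hence $P_x\subseteq Q_y$ exactly when $x-y\in\{0,1\}^d$ and $(x-y)\bmod2\in\mathcal C$, which is (2). The $P_x$ are distinct sets of a common size, and so are the $Q_y$.

We claim that no three distinct $P_x$ are all contained in each of three distinct $Q_y$. Suppose otherwise. Subtracting one of the $y$'s from the three $x$'s gives three distinct codewords. Their pairwise Hamming distances sum to at least $1.47d$. Each coordinate in which they are not all equal contributes exactly two to this sum, so there are more than $d/2$ such coordinates. The same holds for the $y$'s.

In some coordinate $j$, then, the $x$'s take two values and so do the $y$'s. The two values of $x_j$ must form the set $\{y_j,y_j+1\}$ for both values of $y_j$. This is impossible when $d>2$.

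*Step 2: the model and its defect.* Let $W=\mathcal C\setminus\{0\}$, with the uniform prior. For $c\in\mathcal C$ put $u^c=\mathbf 1-2c\in\{-1,1\}^d$. For $c\in W$ define
$$a_c(x)=\mathbb 1\big[|u^c\cdot x|\le0.25d\big],\qquad b_c(y)=\mathbb 1\big[|u^c\cdot y|\le0.27d\big].$$
For any codewords $c$ and $s$,
$$u^c\cdot s=\operatorname{wt}(s\oplus c)-\operatorname{wt}(c).\tag{3}$$
If $c\in W$ and $s\neq c$, this has absolute value at most $0.02d$. So when $P_x\subseteq Q_y$, we can have $a_c(x)>b_c(y)$ only in the state $c=x-y$.

We extend these labels to all statements. Put
$$L(\varphi)=\{x:P_x\subseteq\varphi\},\qquad U(\varphi)=\{y:\varphi\subseteq Q_y\}.$$
Call $\varphi$ *low* if $|L(\varphi)|\le2$, and *high* otherwise. By Step 1, a high statement has $|U(\varphi)|\le2$. Define
$$f_c(\varphi)=\begin{cases}\max_{x\in L(\varphi)}a_c(x)&\text{if $\varphi$ is low,}\\ \min_{y\in U(\varphi)}b_c(y)&\text{if $\varphi$ is high,}\end{cases}$$
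where an empty maximum is $0$ and an empty minimum is $1$. Each $P_x$ is low, with $L(P_x)=\{x\}$. Each $Q_y$ is high, with $U(Q_y)=\{y\}$. Hence $f_c(P_x)=a_c(x)$ and $f_c(Q_y)=b_c(y)$.

Let $\varphi\subseteq\psi$. If both are low, or both are high, then $f_c(\varphi)\le f_c(\psi)$ in every state. Otherwise $\varphi$ is low and $\psi$ is high. A failure of **I** then requires $a_c(x)>b_c(y)$ for some $(x,y)\in L(\varphi)\times U(\psi)$. There are at most four such pairs, and each has $P_x\subseteq Q_y$. The defect for **I** is therefore at most $4/|W|$.

*Step 3: the repair cost.* Fix $c\in W$. A share $0.44+o(1)$ of the points $x\in G$ have $|u^c\cdot x|<0.22d$. For each of them, (3) gives $|u^c\cdot(x-c)|>0.27d$. Thus
$$P_x\subseteq Q_{x-c},\qquad f_c(P_x)=1,\qquad f_c(Q_{x-c})=0.$$
No two of these pairs share a statement. Any $g$ satisfying **I** must therefore differ from $f_c$ on at least $(0.44-o(1))|G|$ of the $2|G|$ statements $P_x,Q_y$. Under any coupling, one of these statements has disagreement probability at least $0.22-o(1)$.

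*Step 4: a statistic determined by short bets.* Put $\zeta=e^{2\pi i/d}$. For $S\subseteq G$ and $\chi\in G$, write
$$\hat S(\chi)=\mathbb E_x\big[\mathbb 1_S(x)\zeta^{-\chi\cdot x}\big],\qquad\|\chi\|=\sum_j|\chi_j|.$$
All $o(1)$ terms below are uniform in $S$. Define
$$\Lambda=\{\chi:\chi_1=1,\ \chi\equiv u^c\ (\mathrm{mod}\ 4)\text{ for some }c\in\mathcal C\},\qquad K(\chi)=\mathbb 1_\Lambda(\chi)\prod_{j=1}^d\Big(1-\frac{2|\chi_j|}d\Big).$$

We can write $K(\chi)=\sum_{z\in G}\lambda(z)\zeta^{\chi\cdot z}$ with $\sum_z|\lambda(z)|\le1$. This property is preserved under products, so it suffices to check each factor.

- The set $\Lambda$ is the coset $\mathbf 1+\Lambda_0$ of the subgroup $\Lambda_0=\{\chi:\chi_1=0,\ \chi\bmod4\in2\mathcal C\}$. Its indicator is the average of $\zeta^{(\chi-\mathbf 1)\cdot z}$ over $z$ in the annihilator of $\Lambda_0$.
- The function $1-2|a|/d$ equals $\frac2d|A\cap(A+a)|$ for $A=\{1,\dots,d/2\}\subseteq\mathbb Z_d$. As an autocorrelation it has nonnegative Fourier coefficients, and these sum to its value $1$ at $a=0$.

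Now set
$$M(S)=\operatorname{Re}\sum_z\lambda(z)\,\mathbb E_{x,y}\big[\mathbb 1_S(x)\mathbb 1_S(y)\mathbb 1_S(x+y+z)\big]=\sum_\chi K(\chi)\,|\hat S(\chi)|^2\operatorname{Re}\hat S(\chi).\tag{4}$$
The second equality follows by expanding $\mathbb 1_S(x+y+z)$ in characters.

To bound $M$, let $e_1$ be the first unit vector and consider
$$F(x)=\mathbb E_{a\in\mathbb Z_d}\big[\mathbb 1_S(x+ae_1)\zeta^{-a}\big]=\sum_{\chi:\chi_1=1}\hat S(\chi)\zeta^{\chi\cdot x}.$$
We have $|F(x)|\le\max_\vartheta\mathbb E_a\max\{0,\cos(2\pi a/d-\vartheta)\}=1/\pi+o(1)$. By Parseval's identity,
$$\sum_{\chi\in\Lambda}|\hat S(\chi)|^2\le\pi^{-2}+o(1).\tag{5}$$
Every $\chi\in\Lambda$ has only odd coordinates, so $\|\chi\|\ge d$ and
$$0\le K(\chi)\le e^{-2\|\chi\|/d}\le e^{-2}.\tag{6}$$
With $M_0=e^{-2}\pi^{-3}>0.0043$, it follows that
$$M(S)\le\big(\pi^{-2}+o(1)\big)\max_{\chi\in\Lambda}K(\chi)|\hat S(\chi)|\le M_0+o(1).\tag{7}$$

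The DM's own states attain this bound. Let $S_c=\{x:a_c(x)=1\}$. Its Fourier transform is supported on the multiples of $u^c$, and the only multiple with first coordinate $1$ is $u^c$ itself. Also $\hat S_c(u^c)=1/\pi+o(1)$ and $K(u^c)=(1-2/d)^d$. Hence
$$M(S_c)=M_0+o(1).\tag{8}$$

*Step 5: if $M(S)\ge0.9M_0$, then $|(S-s)\setminus S|\ge|G|/4$ for some $s\in\mathcal C$.* By (5)–(7), for large $d$ there is a $\chi\in\Lambda$ with
$$K(\chi)\ge0.89e^{-2},\qquad|\hat S(\chi)|\ge0.89/\pi>0.28.$$
By (6), $\|\chi\|\le1.06d$.

Let $c\in\mathcal C$ satisfy $\chi\equiv u^c\pmod4$. If $\chi_j\ne u^c_j$, then $|\chi_j|\ge3$, so the two differ by at most $|\chi_j|+1\le2(|\chi_j|-1)$. Summing over coordinates gives $\|\chi-u^c\|\le2(\|\chi\|-d)\le0.12d$.

Take $s=c$ if $c\ne0$, and let $s$ be any nonzero codeword if $c=0$. By (3), $u^c\cdot s=\pm\operatorname{wt}(s)$. So $\chi\cdot s$ is within $0.13d$ of $d/2$ modulo $d$. The Fourier coefficient of $\mathbb 1_S-\mathbb 1_{S-s}$ at $\chi$ now gives
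$$\frac{|S\,\triangle\,(S-s)|}{|G|}\ge|\hat S(\chi)|\,|1-\zeta^{\chi\cdot s}|\ge0.28\cdot2\cos(0.13\pi)>\frac12.$$
The sets $S$ and $S-s$ have equal size, so the claim follows.

*Step 6: the betting distance.* Suppose that a model satisfying **I**, with truth function $g$, matches every bet with at most three winning conditions to within $\delta=2\cdot10^{-5}$. Consider the random sets
$$S=\{x:g(P_x)=1\},\qquad T=\{y:g(Q_y)=1\}.$$
The probability that three statements are all true is a signed sum of at most seven values of such bets. By (4) and (8),
$$\mathbb E\,M(S)\ge M_0-7\delta-o(1).$$
Together with (7), Markov's inequality gives
$$\Pr[M(S)<0.9M_0]\le\frac{7\delta}{0.1M_0}+o(1)\le\frac13.$$

By (2) and **I**, the set $T$ contains $S-s$ for every $s\in\mathcal C$, including $s=0$. Thus $|T|\ge|S|$ always, and Step 5 yields
$$\mathbb E\,\frac{|T|-|S|}{|G|}\ge\frac23\cdot\frac14=\frac16.$$
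But the DM's average value for $P_x$ is $0.5+o(1)$, and her average value for $Q_y$ is $0.54+o(1)$. The left-hand side is therefore at most $0.04+2\delta+o(1)$, a contradiction.

*Step 7: negation, faithfulness and size.* Given $n$, let $d$ be the largest power of two with $4d\log_2d+2d+2\le2^n$. Then $d$ is at least a constant multiple of $2^n/n$. Regard $\Omega_0$ as a subset of $\Omega$, and fix distinct $\omega_1,\omega_2\notin\Omega_0$. With the dual taken in $\Omega_0$, define
$$\tilde f_c(\varphi)=\begin{cases}1&\text{if }\omega_1,\omega_2\in\varphi,\\ f_c(\varphi\cap\Omega_0)&\text{if }\omega_1\in\varphi,\ \omega_2\notin\varphi,\\ f_c^*(\varphi\cap\Omega_0)&\text{if }\omega_1\notin\varphi,\ \omega_2\in\varphi,\\ 0&\text{if }\omega_1,\omega_2\notin\varphi.\end{cases}$$
This satisfies **N**. An instance of **I** can fail only if both statements fall in the second case or both fall in the third. So the defect is still at most $4/|W|$.

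If $g$ satisfies **I** on $\Omega$, then $\varphi\mapsto g(\varphi\cup\{\omega_1\})$ satisfies **I** on $\Omega_0$. The bounds of Steps 3 and 6 therefore carry over.

At least $2^{|\Omega|-2}\ge|W|$ statements are true in no state, so Lemma 6 applies. It yields a faithful model with
$$\varepsilon_{\mathcal B}\le7/|W|,\qquad\operatorname{rep}_{\mathcal B}\ge0.22-o(1),\qquad\operatorname{bet}_{\mathcal B}\ge2\cdot10^{-5}-o(1).$$
Since $|W|=2^{\lfloor d/10^4\rfloor}-1$, the theorem follows. $\square$

**A.5 Proof of Proposition 4.** The function $g(\psi)=\max\{f(\varphi):\varphi\in\psi^\downarrow\}$ satisfies **I**. The function $g(\psi)=\max\{f(\varphi):\varphi\in\psi^\circ\}$ satisfies **D**. In each case, the bracketed expression in the proposition equals $\Pr[f(\psi)\neq g(\psi)]$, and $g=f$ when the benchmark holds. $\square$
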